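# The memory cost of equilibrium in on-line perceptron learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimized on-line Hebbian rule for the noiseless perceptron makes asymptotically twice as many errors as off-line Bayes learning. We determine how much memory is needed to remove this factor, for Gaussian inputs and an isotropic teacher in $N$ dimensions, with no restriction on computing time. To come within a factor $1+\epsilon$ of the Bayes number of mistakes in one pass, a memory of $(\kappa+o(1))N^2\ln^{3/2}(1/\epsilon)$ nats is necessary and sufficient, where $\kappa\simeq1.04$ is explicit. Here first $N$, then the number of examples per weight, and finally $1/\epsilon$ tend to infinity. The same memory is necessary and sufficient to keep the Kullback–Leibler information loss below $\epsilon N$. In particular, no learner with $O(N^2)$ bits reaches equilibrium in this limit.

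---

A network in thermal equilibrium with its training set retains everything that the examples say about the rule. A network trained on-line sees each example once and retains only what fits in its state. Statistical Mechanics has produced exact learning curves for both situations, and the gap between them measures the damage done by forgetting. That gap has usually been computed one algorithm at a time. It is natural to ask how much of it is unavoidable.

The Boolean perceptron is the classical example. After $\alpha N$ examples, with $\alpha$ large, the off-line Bayes error is $0.442/\alpha$ [1], while the variationally optimized on-line rule gives $0.88/\alpha$ [2].

Opper [3] related the two modes of learning by projecting the posterior onto a Gaussian after each example, and Solla and Winther [4] applied such projections to the perceptron. Caticha and de Oliveira [5] extended the method to general potentials, keeping least Kullback–Leibler loss as the guiding principle. They pointed to the factor of two as something to be understood. They also indicated that a formal series of further hyperparameters leads to equilibrium. Neither the size of the state needed for this, nor the best way of using a state of given size, is settled by that construction.

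The aim of this paper is to find the size, optimized over all on-line learners. We state the result, and then show that lost information and excess mistakes are proportional. We next prove a lower bound for every compression of the training set. Finally we construct a one-pass learner that attains the bound, including its leading constant.

Let the teacher $w\in\mathbb R^N$ be Gaussian with mean zero and covariance $I/N$. The inputs $x_\mu$ are independent standard Gaussian vectors, the labels are $y_\mu=\operatorname{sgn}(x_\mu\cdot w)$, and $D_\mu$ denotes the first $\mu$ examples.

A *learner with memory $AN^2$* has states $M_\mu$, each taking at most $e^{AN^2}$ values. It predicts $y_{\mu+1}$ from $(M_\mu,x_{\mu+1})$, and then computes $M_{\mu+1}$ from $(M_\mu,x_{\mu+1},y_{\mu+1})$. Both maps are arbitrary measurable functions. They may depend on $N$, on $\mu$, and on a random seed independent of the teacher and the data. Only the state is charged, and all information quantities are conditional on the seed.

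Put $n=\lfloor\alpha N\rfloor$. We use two measures of the distance from equilibrium. The first is the ratio $\rho$ between the expected number of mistakes on the first $n$ examples and the same number for the Bayes predictor that remembers all past examples. For the rule of [2], $\rho$ approaches 2. The second is the information loss per weight,

$$
\Lambda=\frac1N I(w;D_n\mid M_n)=\frac1N\,\mathbb E\,\mathrm{KL}\big(P(w|D_n)\,\|\,P(w|M_n)\big).
$$

With $\phi$ and $\Phi$ the standard Gaussian density and distribution function, define

$$
c_*=\sqrt{2\pi}\left(\int\frac{\phi(z)^2\,dz}{\Phi(z)\Phi(-z)}\right)^{-1}\simeq1.39,\qquad 
\kappa=\frac{4c_*}{3\sqrt\pi}\simeq1.04 . \tag{1}
$$

The Bayes coefficient $0.442$ is $c_*/\pi$.

**Theorem.** *Let $0<\zeta<1$. For all sufficiently large $L$ there is $\alpha_0=\alpha_0(\zeta,L)$ such that the following holds with $\epsilon=e^{-L}$.*

*(a) If $A\le(1-\zeta)\kappa L^{3/2}$ and $\alpha\ge\alpha_0$, every sequence of learners with memory $AN^2$ satisfies*
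$$\liminf_{N\to\infty}\rho\ge1+\epsilon,\qquad\liminf_{N\to\infty}\Lambda\ge\epsilon .$$

*(b) If $A\ge(1+\zeta)\kappa L^{3/2}$, there is a sequence of learners with memory $AN^2$ such that, for every $\alpha\ge\alpha_0$,*
$$\limsup_{N\to\infty}\rho\le1+\epsilon,\qquad\limsup_{N\to\infty}\Lambda\le\epsilon .$$
*These learners do not depend on $\alpha$, and they predict with a perceptron computed from their state.*

For large $A$, the factor of two is thus replaced by

$$
\rho=1+\exp\left[-(1+o(1))\,(A/\kappa)^{2/3}\right]. \tag{2}
$$

The exponent has a simple interpretation. The posterior has width about $c_*/\alpha$, and about $\sqrt{2/\pi}\,c_*N\,dz$ examples lie at $z$ widths from the decision boundary. Storing one of them with accuracy $\delta$ per coordinate costs $N\ln(1/\delta)$ nats and loses information of order $\delta e^{-z^2/2}$. Making all these losses equal to $e^{-L}$, as in reverse water-filling [6], costs

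$$
\sqrt{2/\pi}\,c_*N^2\int_0^{\sqrt{2L}}(L-z^2/2)\,dz=\kappa N^2L^{3/2}. \tag{3}
$$

We must show that no collective encoding of the examples is cheaper, and that this allocation can be maintained in one pass.

Changing $L$ by $O(\ln L)$ changes $L^{3/2}$ by a factor $1+o(1)$. It is therefore enough to prove the bounds on $\rho-1$ and $\Lambda$ up to factors polynomial in $L$. From now on, "whp" and $o(1)$ refer to $N\to\infty$ with all other parameters fixed. Positive constants $c,C$ do not depend on $N$, $\alpha$ or $L$. A pair $(x,y)$ without an index is a fresh example, and a bound on the tangent of an angle includes the assertion that the angle is acute.

We begin with the equilibrium state, for which we use the overlap convergence theorem of Barbier, Krzakala, Macris, Miolane and Zdeborová [7]. For the Gaussian prior and the sign channel it says the following. Let $\alpha$ lie outside a certain countable set (we call such $\alpha$ *regular*), let $n/N\to\alpha$, and let $w'$ be an independent sample from $P(w|D_n)$. Then $|w\cdot w'|\to q$ in probability, where $q\in(0,1)$ solves

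$$
q=\alpha\,\mathbb E\,\frac{\phi(Z)^2}{\Phi(Z)\Phi(-Z)},\qquad Z\sim\mathcal N\Big(0,\frac q{1-q}\Big).
$$

Write $s=\sqrt{1-q}$ and $\tau=s/\sqrt q$. The equation gives $\alpha s\to c_*$ and $\alpha\tau\to c_*$ as $\alpha\to\infty$.

For $\alpha\ge2$ the absolute value can be dropped. Indeed, the angles of $w$ and $w'$ to the Hebb vector $\sum y_\mu x_\mu$ both tend to $\arctan\sqrt{\pi/(2\alpha)}<\pi/4$. By uniform integrability, $w\cdot w'\to q$ in mean square. Taking conditional expectations shows that the posterior mean $m$ satisfies $w\cdot m\to q$ and $|m|^2\to q$. Hence the Gram matrix of $(m,\,w-m,\,w'-m)$ tends to $\operatorname{diag}(q,s^2,s^2)$. For bounded piecewise continuous $\psi$ it follows that

$$
\mathbb E\big[\psi(x\cdot w/s)\,\big|\,D_n,x\big]-\int\psi(\lambda)\,\phi(\lambda-x\cdot m/s)\,d\lambda\ \longrightarrow\ 0 \tag{4}
$$

in mean square. To see this, expand the square using the two samples $w,w'$ and average over $x$, as in [8].

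Let $\hat w=m/|m|$. Then $\tan\angle(\hat w,w)\to\tau$, and (4) gives

$$
P(y=1|x,D_n)=\Phi(x\cdot\hat w/\tau)+o(1) \tag{5}
$$

in probability. Thus the Bayes error tends to $\pi^{-1}\arctan\tau$. The Bayes number of mistakes per weight has a limit that is asymptotic to $(c_*/\pi)\ln\alpha$. Also $H(y|x,D_n)\le C/\alpha$ for large $N$, and by monotonicity this last bound needs no regularity.

We shall need a cheap estimate with the right order of accuracy. The following is a version of margin-based learning [9].

**Lemma 1.** *There is a one-pass procedure with $O(N\ln N)$ bits which, for each sufficiently large fixed $\alpha$, holds after $\alpha N$ examples a unit vector $v$ with $\tan\angle(v,w)\le C/\alpha$ whp.*

*Proof.* The Hebb rule on $30N$ examples makes the tangent smaller than $1/4$ whp. Suppose that $w$ is a positive multiple of $v+Tu$, with $u\perp v$ a unit vector and $0\le T\le b\le1/4$. On the next $n'=\lceil200N/b\rceil$ examples accumulate

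$$
Y=\frac{\sqrt{\pi/2}}{n'}\sum_\mu y_\mu x_\mu^\perp\,\mathbf 1\{|x_\mu\cdot v|\le2b\},
$$

where $x^\perp$ is the component orthogonal to $v$. With $\theta=\arctan T$, Gaussian integration gives $\mathbb EY=u\sin\theta\,[2\Phi(2b/\sin\theta)-1]$. Hence $|\mathbb EY-Tu|\le b/8$.

The fluctuation of $Y$ along $u$ is $o(1)$. Given the number of selected examples, the remaining part is an isotropic Gaussian vector, and its squared norm is at most $2.6\,bN/n'<(b/8)^2$ whp. Thus $|Y-Tu|\le b/4$, and $\tan\angle(v+Y,w)\le b/2$. Iterating proves the claim, since the batch sizes double. Rounding to $O(\ln N)$ bits per coordinate changes the vectors by $o(1)$. ∎

We now relate information to mistakes. For a function $Z$ of $D_\mu$, let

$$
r(Z)=H(y|x,Z)-H(y|x,D_\mu),
$$

and let $\Delta(Z)$ be the error of the best classifier based on $Z$ minus the Bayes error. Expanding $I(w;D_\mu,x,y\mid Z)$ in two orders gives

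$$
I(w;D_\mu\mid Z)-I(w;D_\mu\mid Z,x,y)=r(Z). \tag{6}
$$

**Lemma 2.** *Let $\mu/N\to\alpha$, with $\alpha$ large and regular. Suppose that $Z$ determines a unit vector $v_0$ with $\angle(v_0,w)\le C_0/\alpha$ whp. Then*
$$r(Z)\le C\Delta(Z)+o(1),\qquad\Delta(Z)\le Cr(Z)+o(1),$$
*where $C$ depends only on $C_0$. The second bound is achieved by a perceptron.*

*Proof.* The spherical cap $\mathcal C$ of radius $(C_0+2)/\alpha$ about $v_0$ contains $\hat w$ whp. Work on this event. For $v\in\mathcal C$, put $p_v(x)=\Phi(x\cdot v/\tau)$ and $d=\angle(v,\hat w)\le C\tau$.

Write $x\cdot\hat w=\tau z$ and $x\cdot v=\tau z'$. Then $z'=z\cos d+g\sin d/\tau$, with $g$ standard Gaussian and independent of $z$. The density of $z$ is at most $\tau$, and at least $\tau/3$ on $[-1,1]$. With labels distributed according to $p_{\hat w}$, and averaging over $x$, we have three estimates.

First, $\mathrm{KL}(p_{\hat w}\|p_v)\le Cd^2/\tau$. Indeed, $0<(-\ln\Phi)''(z)\le\min(1,Ce^{-z})$, so Taylor's formula bounds the integrand by $C(z'-z)^2e^{-|z|+|z'-z|}$.

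Second, the squared Hellinger distance between $p_{\hat w}$ and $p_v$ is at least $cd^2/\tau$. This follows by restricting to $|z|\le1\le|g|\le2$.

Third, the excess error of the perceptron $v$ is at most $\mathbb E\big[|z|\mathbf 1\{|z|\le2d|g|/\tau\}\big]\le Cd^2/\tau$.

Now take any classifier based on $Z$, and let $b$ be the Gaussian measure of its disagreement with $\hat w$. At least half of that set has $|z|\ge b/(2\tau)$, so the excess error is at least $c\min(b^2/\tau,b)$. Choose the $v\in\mathcal C$ that disagrees least with the classifier. Then $d/\pi\le2b$, so the excess error is at least $cd^2/\tau$. Predicting with $p_v$ and using the first estimate proves the first inequality.

Conversely, choose $v\in\mathcal C$ so that $p_v$ is closest to $P(y|x,Z)$ in Hellinger distance. Relative entropy dominates squared Hellinger distance. The triangle inequality and the second estimate therefore give $\mathbb E\,d^2/\tau\le Cr(Z)+o(1)$, and the third estimate gives the second inequality.

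The replacement (5) and the event $\hat w\notin\mathcal C$ contribute $o(1)$ throughout, because the logarithmic loss of $p_v$ is bounded in mean square at fixed $\alpha$. ∎

By dominated convergence in $\alpha$, the inequalities of Lemma 2 can be summed over any range $\alpha_1N\le\mu\le\alpha_2N$ with $\alpha_1$ large, at a total cost of $o(N)$.

We turn to the lower bound. The stability $y\,x\cdot w$ of a training example is never negative, and its density jumps at zero. If the memory held all that the example says about $w$, then the example and the teacher would be independent given the memory. But the inner product of independent vectors cannot have a sharp edge unless one of them is very well localized. The next lemma makes this quantitative. It is a continuous relative of the inner-product extractor of Chor and Goldreich [10].

**Lemma 3.** *Let $a,w\in\mathbb R^N$ be independent, with bounded densities $f,g$. For $p\ge2$ and $\theta\ne0$,*

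$$
\big|\mathbb E\,e^{i\theta a\cdot w}\big|^p\le\|f\|_\infty\|g\|_\infty\Big(\frac{2\pi}{|\theta|}\Big)^N\Big(\frac ep\Big)^{N/2}.
$$

*Proof.* Let $\hat f(u)=\mathbb Ee^{iu\cdot a}$. By Jensen's inequality the left side is at most $\mathbb E|\hat f(\theta w)|^p\le\|g\|_\infty|\theta|^{-N}\|\hat f\|_p^p$. With $p'=p/(p-1)$, the sharp Hausdorff–Young inequality [11] states that

$$
\|\hat f\|_p^p\le(2\pi)^N\big((p')^{p-1}/p\big)^{N/2}\,\|f\|_{p'}^p .
$$

Finally, $(p')^{p-1}\le e$ and $\|f\|_{p'}^p=(\int f^{p'})^{p-1}\le\|f\|_\infty$. ∎

We shall take $p$ proportional to $N$. The sharp constant is then essential, since without it the frequency scale would be off by a factor $\sqrt N$.

**Proposition 4.** *Let $0<\zeta<1$, let $L$ be large, and let $\alpha$ be large in terms of $\zeta$ and $L$. If $M$ is any function of $D_n$ with at most $\exp[(1-\zeta)\kappa L^{3/2}N^2]$ values, then $I(w;D_n\mid M)\ge e^{-L}N$ for all large $N$.*

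*Proof.* It suffices to obtain $2e^{-L}N$ for regular $\alpha$. Indeed, regular values are dense, and each additional example increases the loss by at most $\ln2$.

Put $a_i=y_ix_i$ and $a=(a_1,\dots,a_n)$. The signs $y_i$ are independent of $(w,a)$. Revealing a function of the data can only reduce the loss, so we may fix these signs and regard $M$ as a function of $a$. Let $|V|$ be the prior mass of the version space $V=\{w:a_i\cdot w>0\text{ for all }i\}$, and let $\gamma$ be the standard Gaussian density on $\mathbb R^N$. The posterior is the prior conditioned on $V$, and $a$ has density $2^n|V|\prod_i\gamma(a_i)$.

Let $m_{-i}$ be the posterior mean without example $i$, and define the cavity field $z_i=a_i\cdot m_{-i}/s$. Given the other examples, $a_i$ has density $2P(a_i\cdot w>0)\gamma(a_i)\le2\gamma(a_i)$, the probability being taken under their posterior. So (4) applies, with two consequences. Given $a$, averages of bounded continuous functions of $\lambda=a_i\cdot w/s$ agree, up to $o(1)$ in probability, with averages under the density

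$$
\mathbf 1\{\lambda>0\}\,\phi(\lambda-z_i)/\Phi(z_i). \tag{7}
$$

Moreover, $P(\lfloor z_i\rfloor=\ell)$ tends to $p_\ell=\int_\ell^{\ell+1}2\Phi(z)\,\tau\phi(\tau z)\,dz$, and

$$
\alpha p_\ell\longrightarrow\sqrt{2/\pi}\,c_*\int_\ell^{\ell+1}\Phi(z)\,dz\qquad(\alpha\to\infty). \tag{8}
$$

Set $\xi=\zeta/8$ and $b_\ell=(1-2\xi)L-\ell^2/2$, and consider only the levels $\ell\ge0$ with $b_\ell>0$. Enlarge $M$ by recording which of these levels, if any, each $\lfloor z_i\rfloor$ equals. Record also whether the event

$$
E=\{|V|\ge(e^2\alpha)^{-N}\}
$$

holds. This adds $O(N)$ nats. The inputs cut weight space into at most $(e\alpha)^N$ cells [12], so $P(E)\ge1-e^{-N}$.

*Some level is poorly remembered.* Let $f_i$ be the density of $a_i$ given $(M,a_{<i})$, and put $B_i=N^{-1}\ln[f_i(a_i)/\gamma(a_i)]$. The chain rule gives

$$
N\sum_i\mathbb EB_i\le H(M)+n\ln2 .
$$

The negative part of $B_i$ has mean at most $1/N$, because $P(NB_i\le-t)\le e^{-t}$.

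From now on let $i$ be uniformly random, and put $G_\ell=\{\lfloor z_i\rfloor=\ell,\ B_i\le b_\ell\}$. If $P(G_\ell)\le\xi p_\ell$ for every level, then

$$
(1-\zeta)\kappa L^{3/2}+o(1)\ge(1-\xi)\,\alpha\sum_\ell p_\ell b_\ell\ge(1-4\xi)\kappa L^{3/2}-CL,
$$

by (8) and (3). This is false for large $L$. Hence $P(G_\ell)>\xi p_\ell$ for some $\ell$, which we now fix.

*A poorly remembered example has no sharp edge.* Let $S=(i,M,a_{<i},\mathbf 1_{G_\ell})$, and define

$$
G=G_\ell\cap E\cap\{P(G_\ell\mid i,M,a_{<i})\ge e^{-N}\}.
$$

This event is determined by $S$, and $P(G)\ge\xi p_\ell/2$ for large $N$. On $G$, the conditional densities of $a_i$ and of $w$ given $S$ are bounded respectively by

$$
e^{(b_\ell+1)N}(2\pi)^{-N/2}\qquad\text{and}\qquad(e^2\alpha)^N(N/2\pi)^{N/2}.
$$

The second bound holds because that density is a mixture of posteriors for which $E$ holds.

Let $P_1$ be the law of $\lambda$ given $G$. Let $P_0$ be the corresponding law when $a_i$ and $w$ are drawn independently given $S$. The chain rule and data processing give

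$$
\frac1nI(w;a\mid M)=I(w;a_i\mid i,M,a_{<i})\ge I(w;a_i\mid S)\ge P(G)\,\mathrm{KL}(P_1\|P_0). \tag{9}
$$

Apply Lemma 3 conditionally on $S$, with $p=N/k$, and use $\alpha s\le2$. For every fixed $k$ and large $N$, the characteristic function of $P_0$ satisfies

$$
|\hat P_0(\theta)|\le\big(\sqrt k\,e^{b_\ell+5}/|\theta|\big)^k. \tag{10}
$$

*Comparing the two laws.* Fix an integer $k\ge2/\xi$. Constants may now depend on $\xi$. Choose a smooth $\psi$ supported in $[-1,1]$ with $|\psi|\le1$, $\int_0^1\psi>0$ and $|\hat\psi(t)|\le C|t|^k$. A multiple of the $k$th derivative of a suitable bump function will do. Put $h=e^{-b_\ell-\xi L}$ and $\psi_h(\lambda)=\psi(\lambda/h)$. Fourier inversion, with (10) used at order $k+2$, gives

$$
\Big|\int\psi_h\,dP_0\Big|\le Ch^{k+1}\int|\theta|^k|\hat P_0(\theta)|\,d\theta\le C(he^{b_\ell})^{k+1}\le Ce^{-2L}.
$$

On the other hand, put $\omega=h\,\mathbb E[\phi(z_i)/\Phi(z_i)\mid G]$. Then

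$$
\omega\ge h\,\phi(\ell+1)\ge c\,e^{-(1-\xi)L-\sqrt{2L}} .
$$

On $G$, the density (7) varies over $(0,h]$ by a factor $1+O(\sqrt L\,e^{-\xi L})$. Hence, for large $L$ and then large $N$,

$$
\int\psi_h\,dP_1\ge c\,\omega,\qquad\int\psi_h^2\,dP_1\le2\omega .
$$

Let $\mathcal H^2=\int(\sqrt{dP_1}-\sqrt{dP_0})^2$. The Cauchy–Schwarz inequality gives

$$
c\,\omega\le\int\psi_h\,d(P_1-P_0)\le2\mathcal H\sqrt{2\omega}+\mathcal H^2 .
$$

Thus $\mathrm{KL}(P_1\|P_0)\ge\mathcal H^2\ge c\,\omega$. By (8) and (9), $I(w;a\mid M)\ge c\,\omega N\ge2e^{-L}N$. ∎

*Proof of part (a).* All bounds below are uniform over deterministic learners, so we may fix the seed. The statement about $\Lambda$ is Proposition 4.

For the mistakes, add the procedure of Lemma 1 to the learner. This costs $o(N^2)$ memory, which is absorbed by halving $\zeta$. Take $t=\lfloor\beta N\rfloor$ with $\beta$ large. For $\mu\ge t$, let $Z_\mu$ consist of $M_t$ and the examples $t+1,\dots,\mu$. Since $Z_\mu$ determines $M_\mu$, summing (6) gives

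$$
\sum_{t\le\mu<T}r(M_\mu)\ge\sum_{t\le\mu<T}r(Z_\mu)=I(w;D_t\mid M_t)-I(w;D_T\mid Z_T).
$$

The first term on the right is at least $e^{-L}N$. The second is at most $t\,H(y|x,D_{T-t})\le CNt/(T-t)$. So the sum is at least $e^{-L}N/2$ when $T/t$ is a large constant times $e^L$.

For large $\alpha$, at least $(\ln\alpha)/(2L)$ disjoint windows of this kind fit before time $\alpha N$. By Lemma 2, the expected number of excess mistakes is at least $c\,e^{-L}L^{-1}N\ln\alpha-o(N)$. Dividing by the Bayes number gives $\liminf\rho\ge1+c\,e^{-L}/L$, which suffices. ∎

We now construct the learner. Its basic operation replaces an input by a cheaper one with the same distribution.

Given a unit vector $v$, a width $\sigma<1$ and a large $L$, complete $v$ to an orthonormal basis and partition $\mathbb R^N$ as follows. Cut the axis of $t=x\cdot v$ at the points $\pm(1+1/N)^j$, $j\in\mathbb Z$. Let $z\sigma$ be the distance from the origin to the interval containing $t$. If $z^2\le2L$, cut every other axis into intervals of length

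$$
\delta(z)=L^{-2}e^{z^2/2-L}.
$$

Otherwise leave the other axes uncut.

To *compress* $x$ is to keep only its cell. The *stand-in* $\tilde x$ is drawn from the standard Gaussian law conditioned on that cell, using a fresh portion of the seed. It can be recomputed from the cell whenever needed, and it is standard Gaussian if $x$ is. We say that the label *flips* if $x\cdot w$ and $\tilde x\cdot w$ have different signs. Let $H_2$ denote binary entropy.

**Lemma 5.** *(i) The cells of $\beta N$ independent standard Gaussian inputs can whp be stored in*
$$\beta\sigma\,\frac4{3\sqrt\pi}\,L^{3/2}\big(1+C\ln L/L\big)N^2\ \text{ nats.}$$

*(ii) Suppose that $\tan\angle(v,w)\le\sigma$ and that $N$ is large. Given the interval of $t$, the probability of a flip is at most $p(z)=e^{-\max(L,\,z^2/2)}$, and*
$$\mathbb E\,H_2(p(z))\le C\sigma L^{3/2}e^{-L}. \tag{11}$$

*Proof.* Whp all the inputs have norm at most $2\sqrt N$, and each interval of $t$ takes $O(\ln N)$ nats to describe. A ball of that radius meets at most $(C/\delta)^N$ grid cubes of side $\delta$. The density of $|t|/\sigma$ is at most $\sqrt{2/\pi}\,\sigma$. The law of large numbers and the integral in (3) give (i).

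For (ii), the label is $\operatorname{sgn}(t+Tg)$, where $T\le\sigma$ and $g$ is the component of $x$ along a unit vector orthogonal to $v$. We may assume $T>0$. If $z^2>2L$, a flip requires one of the two labels to differ from $\operatorname{sgn}t$. This has probability at most $2\Phi(-z)\le e^{-z^2/2}$.

If $z^2\le2L$, a flip requires $|t+Tg|\le|t|/N+T|g-\tilde g|$. Given the cell, the coordinates of $x-\tilde x$ orthogonal to $v$ are independent, symmetric and bounded by $\delta$. By Hoeffding's inequality, $|g-\tilde g|\le\delta L$ except with probability $2e^{-L^2/2}$. Since $|t|/T\ge z$ and $z\delta L\le1$, the probability that $g$ lies within $|t|/(TN)+\delta L$ of $-t/T$ is at most $C/N+C\delta L\phi(z)$. The total is less than $e^{-L}$ for large $L$ and $N$. Integrating over $z$ gives (11). ∎

The cost in (i) is proportional to $\sigma$. To obtain the constant $\kappa$ we therefore need a reference vector $v$ of nearly Bayes accuracy, and it must be independent of the input being compressed. We obtain one by sample splitting. Fix a small $\eta>0$, and deal the examples cyclically into $k=\lceil1/\eta\rceil$ groups.

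**Lemma 6.** *There is $A_\eta<\infty$ such that the following holds for all large $\alpha$ outside a countable set. Each group computes a sketch from its own share of the first $\alpha N$ examples, in one pass and with memory $A_\eta N^2$. Any $k-1$ of the sketches determine a unit vector $v$ with*
$$\tan\angle(v,w)\le(1+C\eta)\,c_*/\alpha\quad\text{whp},$$
*where $C$ is absolute.*

*Proof.* Each group applies Lemma 1 to the first fraction $\eta$ of its examples. This gives a vector of accuracy $\sigma'=Ck/(\eta\alpha)$. The group compresses its remaining $n'\simeq(1-\eta)\alpha N/k$ inputs with this vector, the width $\sigma'$ and a parameter $L'$, and it keeps their labels. Since $n'\sigma'\le CN/\eta$, Lemma 5(i) bounds the memory independently of $\alpha$. In the $o(1)$ event of overflow the sketch is left blank.

Give each possible pattern of flips its code length under independent Bernoulli variables with parameters $p(z_i)$. Let $\epsilon'>0$. By (11) and the law of large numbers, we can choose $L'=L'(\eta,\epsilon')$ so that the true pattern has length at most $\epsilon'N$ whp. There are at most $e^{\epsilon'N}$ patterns this short, and each has at most $2\epsilon'N$ flips.

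Pool the stand-ins of $k-2$ groups. For every combination of short patterns, correct the labels accordingly and compute the direction of the posterior mean, if the version space is nonempty. This gives at most $e^{k\epsilon'N}$ candidates. With the true patterns, the pooled data have exactly the law of an ordinary training set, of size at least $(1-3\eta)\alpha N$. Excluding countably many $\alpha$ makes its size ratio regular. So whp some candidate is within an angle $\theta_*=(1+5\eta)c_*/\alpha$ of $w$.

Use the remaining group for validation: select the candidate that makes the fewest errors on its stand-ins, judged by the stored labels. Judged by the teacher, a candidate at angle $\theta$ makes a binomial number of errors with mean $n'\theta/\pi$. Write $n'\theta_*/\pi=bN$, so that $b\ge c\eta$.

The good candidate makes at most $(1+\eta/4)bN$ errors whp. A candidate with $\theta\ge(1+\eta)\theta_*$ makes at least $(1+\eta/2)bN$, except with probability $e^{-c\eta^3N}$, by Chernoff's bound. Take $\epsilon'$ to be a small multiple of $\eta^4$. Then a union bound covers all candidates, and the flips in the validation group are too few to reverse the comparison. ∎

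Two general inequalities will control the loss. First, suppose that $U_1,U_2,\dots$ are independent given $(w,Z)$, and that $R_j$ is a function of $(U_j,Z)$. Then

$$
I(w;U\mid R,Z)\le\sum_jI(w;U_j\mid R_j,Z). \tag{12}
$$

Indeed, $P(U|w,R,Z)=\prod_jP(U_j|w,R_j,Z)$, and replacing $P(U|R,Z)$ by $\prod_jP(U_j|R_j,Z)$ can only increase the mean relative entropy.

Second, suppose that $x$ is independent of $(w,Z)$, and that $Q$ is a function of $(x,Z)$. Subtracting $I(w;Q,y\mid Z)$ from $I(w;x,y\mid Z)$ gives

$$
I(w;x\mid y,Q,Z)=H(y|x,Z)-H(y|Q,Z)+H(y|Q,w,Z)\le H(y|Q,w,Z). \tag{13}
$$

*Proof of part (b).* Divide time into stages beginning at $t_j=\lfloor\beta_jN\rfloor$, with $\beta_j=\beta_0(1+\eta)^j$. Choose $\beta_0$ large and such that Lemma 6 applies to every $\beta_j$. Put $\sigma_j=(1+C\eta)c_*/\beta_j$, with $C$ as in that lemma, and $J=\lceil L/\ln(1+\eta)\rceil$.

At time $t_j$ the groups complete their sketches for $\beta_j$. Each group obtains its reference vector from the sketches of the *other* groups. The learner then acts as follows.

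1. It erases the sketches of stages before $j-J$, and the records of examples that arrived before stage $j-J$.
2. For every remaining record, it compresses the current stand-in again, using the new reference vector of its group, the width $\sigma_j$ and the parameter $L$.
3. During stage $j$, it compresses each arriving input in the same way.

A record contains the original label, the latest cell, and the intervals of $t$ from all its compressions. Examples arriving before $t_0$ get no record. Let $R_\mu$ consist of the records and the retained completed sketches. The learner predicts with the perceptron of least conditional error given $R_\mu$.

*Memory.* Given $w$ and the sketches of the other groups, the stand-ins within a group are independent standard Gaussians at every step. There are at most $t_{j+1}$ records during stage $j$, so by Lemma 5(i) they occupy whp at most

$$
(1+C\eta)(1+C\ln L/L)\,\kappa L^{3/2}N^2+o(N^2)
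$$

nats. The retained sketches occupy $O_\eta(L)N^2$. One running copy of Lemma 1 per group serves all stages, and the sketch for stage $j$ is filled only between times $\eta t_j$ and $t_j$. Hence only $O_\eta(1)$ sketches are being filled at any moment.

Choose $\eta$ small in terms of $\zeta$, and then $L$ large. The total is whp below $(1+\zeta)\kappa L^{3/2}N^2$ up to any fixed $\alpha$.

On overflow the learner enters an absorbing state. This adds $o(N)$ expected mistakes. It adds at most $\mathbb E[\mathbf 1_{\rm overflow}\ln(1/|V|)]$ to the information loss, and this is also $o(N)$, since $P(|V|\le2^{-n}e^{-t})\le e^{-t}$. We may therefore ignore overflow.

*Information loss.* Let $\mu$ lie in a stage $j\ge J$. For group $f$, write $D^f$ for its examples, $T^f$ for its retained sketches and $R^f$ for its records. Write $T$ for all retained sketches and $T^{-f}$ for those of the other groups.

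Since $T^f$ depends only on $D^f$, the groups are independent given $(w,T)$. Apply (12) to the groups, remove $T^f$ from the conditioning by the chain rule, and apply (12) to the individual examples:

$$
\begin{aligned}
I(w;D_\mu\mid R_\mu)&\le\sum_fI(w;D^f\mid R^f,T)\le\sum_fI(w;D^f\mid R^f,T^{-f})\\
&\le\sum_f\sum_{i\in f}I(w;x_i,y_i\mid\text{record of }i,\ T^{-f}).
\end{aligned}
$$

An example without a record contributes at most $H(y_i|x_i,T^{-f})\le C\sigma_j+o(1)$. Indeed, on the event that the current reference vector is accurate, it mislabels an input with field $t$ with probability at most $\Phi(-|t|/\sigma_j)$. There are at most $e^{-L}\beta_jN$ such examples.

For an example with a record we use (13). The cell and the teacher determine the label of the latest stand-in. That label, together with the flips at the successive compressions, determines $y_i$. The record contains the interval of $t$ for each compression. By (11), the flip at stage $l$ therefore contributes conditional entropy at most $C\sigma_lL^{3/2}e^{-L}+o(1)$.

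At most $t_{l+1}$ compressions occur in stage $l$, and $t_{l+1}\sigma_l\le CN$. Summing over the last $J+1$ stages gives

$$
I(w;D_\mu\mid R_\mu)\le C_\eta L^{5/2}e^{-L}N+o(N). \tag{14}
$$

The state determines $R_\mu$, so this proves the bound on $\Lambda$.

*Mistakes.* Within a stage, $R_{\mu+1}$ is $R_\mu$ together with one new record. By (6) and the chain rule,

$$
r(R_\mu)=I(w;D_\mu\mid R_\mu)-I(w;D_{\mu+1}\mid R_{\mu+1})+I(w;x_{\mu+1}\mid R_{\mu+1}).
$$

By (13) and (11), the last term is at most $C\sigma_jL^{3/2}e^{-L}+o(1)$. Sum over the stage, taking its final state before the next recompression. The other terms telescope, and (14) bounds the total by $C_\eta L^{5/2}e^{-L}N+o(N)$.

Since $R_\mu$ determines the reference vectors, Lemma 2 gives the same bound for the excess mistakes in that stage. There are $O_\eta(\ln\alpha)$ stages. The period before $t_J$ contributes at most $\beta_JN$ mistakes, independently of $\alpha$. Hence $\limsup\rho\le1+C_\eta L^{5/2}e^{-L}$ for large $\alpha$, which suffices. ∎

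Some comments on related work are in order. Quadratic memory barriers are known for parity learning [13], for accurate linear regression [14], and for linear prediction on worst-case streams [15]. For noiseless Gaussian regression, it was recently shown that $AN^2$ bits, with any fixed $A$, force $\Omega_A(N\ln(1/\epsilon))$ examples for angular accuracy $\epsilon$ [16]. That is the closest result we know of that allows arbitrarily large $A$. These works concern orders of magnitude. For the perceptron, Lemma 1 already gives the optimal order of the error with almost linear memory, so the whole question lies in the coefficient. A different interpolation between on-line and off-line learning, by the size of a mini-batch, was studied in [17] for procedures that retain single-weight marginals. Our decomposition (9) into single examples follows the direct-sum method of information complexity [18]. What allows it to reach above $N^2$ with the exact constant is the conflict between the edge in (7) and the smoothness in (10).

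To conclude, the factor of two of the noiseless perceptron can be brought arbitrarily close to one by an on-line learner, and (2) gives the asymptotic price. No fixed multiple of $N^2$ bits removes it completely. This covers the Gaussian algorithms of [3–5] when the covariance is held with a bounded number of bits per entry, and any enlargement of their hyperparameters within that budget. It places no restriction on states whose number of bits grows faster than $N^2$. To leading order, no choice of hyperparameters uses a large memory better than a list of examples near the decision boundary, each kept with an accuracy that falls off as a Gaussian in its stability.

Two questions are left open. Our learner searches exponentially long lists, and we have not shown that $\kappa$ can be attained in polynomial time. We have also treated only noiseless labels. Under multiplicative noise the density of stabilities still jumps at zero, which suggests that the exponent $3/2$ survives with a different constant.
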